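# Generalization to Unobserved Features by Counting Distinct Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupka and Tishby proved that the average information a clustering carries about $n$ independently sampled features is close to its expected information about a new feature. Their bound holds for all clusterings into $k$ groups at once and does not depend on the number of instances. We give a short proof of this theorem, with its original constants and under its original assumption that the features have bounded finite alphabets. The proof writes conditional entropy exactly in terms of counts of distinct values in a sample, so there is no estimation bias to control and no parameter to tune. It also gives a stronger bound: if each feature takes at most $s$ values, the expected worst-case gap is at most $\sqrt{8ks\log k/n}$. This improves the rate in $n$ from $n^{-1/3}$ to $n^{-1/2}$.

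## 1 Introduction

A clustering is computed from the features that happen to have been measured, but it is often judged by features that have not. Krupka and Tishby [1] turned this into a learning problem. The $m$ instances are fixed, and $n$ features are drawn independently from a large pool. The *observed information* $I_{ob}$ of a clustering is its average mutual information with the drawn features. The *unobserved information* $I_{un}$ is its expected mutual information with a fresh one. Their Generalization Theorem says that, for bounded alphabets and a bounded number $k$ of clusters, the two are likely to be close for every clustering once $n$ is large, however large $m$ may be.

The difficulty is the independence of $m$, since a union bound over all clusterings costs a factor $k^m$. The proof in [1] replaces each mutual information by its plug-in estimate on a random subsample of instances. This reduces the number of clusterings but introduces a bias. One must then bound the bias, transfer a tail bound from a single subsample to an average over subsamples, and balance the subsample size against the error.

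Our proof makes no approximation. Draw some instances at random, count the distinct (cluster, feature value) pairs among them, and subtract the number of distinct feature values. Conditional entropy is exactly a weighted average of the expected difference over all sample sizes. Each difference is a small integer that depends on only a few cluster labels, so the usual bound for a finite class applies to it. Adding these bounds controls the expected gap, and the bounded differences inequality gives the tail. Table 1 compares the two arguments.

**Table 1: The two proofs**

| | Krupka and Tishby [1] | This paper |
|---|---|---|
| Information is expressed by | a biased estimate | an exact identity |
| Bias bound | Paninski [3] | not needed |
| Averaging over subsamples | a tail transfer lemma | linearity of expectation |
| Concentration | Hoeffding | Hoeffding, McDiarmid |
| Parameters to choose | subsample size, two thresholds | none |
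| Features needed for accuracy $\epsilon$ | order $\epsilon^{-3}$ | order $\epsilon^{-2}$ |

Section 2 contains the complete proof and recovers both theorems of [1]. Section 3 compares the bounds numerically.

**Related work.** The closest work is [1], together with its journal version [2]. We take from it the observation that a small sample of instances admits few labelings. The series for entropy is also known. In equivalent forms it underlies the entropy estimators of Zhang [4] and of Montgomery-Smith and Schürmann [5], and Chao, Wang and Jost [6] express it through the growth of the number of distinct species in a sample. Bounding an expected supremum and then applying bounded differences is routine in learning theory [7], and our sum over sample sizes resembles chaining. The contribution here is to use the series to prove uniform convergence over clusterings.

## 2 Mathematical Formulation and Analysis

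There are $m$ instances and $L$ features. Feature $j$ takes the value $x_j[i]\in\mathcal X_j$ on instance $i$, and $s=\max_j|\mathcal X_j|$ is finite. A clustering is a vector $t\in\{1,\dots,k\}^m$, and some labels may go unused. We assume $k\ge2$, since all the mutual informations vanish for $k=1$. Logarithms are natural.

Choosing an instance $i$ uniformly defines the random variables $T=t_i$ and $X_j=x_j[i]$. The observed features $q_1,\dots,q_n$ are independent and uniform on $\{1,\dots,L\}$. As in [1], with $E_j$ denoting the mean over a uniform feature, let

$$I_{ob}=\frac1n\sum_{a=1}^n I(T;X_{q_a}),\qquad I_{un}=E_j\,I(T;X_j),\qquad \Delta=\max_t|I_{ob}-I_{un}|.$$

For a real function $g$ on the features, write

$$\operatorname{dev}(g)=\frac1n\sum_{a=1}^n g(q_a)-E_j\,g(j).$$

This is linear in $g$ and vanishes on constants.

We use two textbook inequalities.

*Finite classes.* If $G$ is a fixed set of at most $M$ functions with values in $[0,b]$, then

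$$E\max_{g\in G}|\operatorname{dev}(g)|\le b\sqrt{\frac{\log(2M)}{2n}}.\tag{1}$$

Indeed, Hoeffding's lemma [8] gives $Ee^{\pm\lambda\operatorname{dev}(g)}\le e^{\lambda^2b^2/(8n)}$. By Jensen's inequality, the left side of (1) is therefore at most $\log(2M)/\lambda+\lambda b^2/(8n)$ for every $\lambda>0$, and the minimum over $\lambda$ is the right side.

*Bounded differences* (McDiarmid [9]). If $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $c/n$, then

$$\Pr\{F\ge EF+u\}\le e^{-2nu^2/c^2}\qquad\text{for all }u\ge0.\tag{2}$$

The only property of entropy needed beyond its basic ones is the following identity.

**Lemma 1** *Let $(T,X)$ take finitely many values. Among $r+1$ independent copies of $(T,X)$, let $N_r$ be the number of distinct pairs minus the number of distinct values of $X$. Then*

$$H(T\mid X)=\sum_{r\ge1}\frac{E\,N_r}{r(r+1)}.$$

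**Proof:** Integrating the nonnegative series $-\log u=\sum_{r\ge1}(1-u)^r/r$ over $0<u\le p$, where $p\le1$, gives

$$p-p\log p=\sum_{r\ge1}\frac{1-(1-p)^{r+1}}{r(r+1)}.$$

The numerator is the probability that a value of probability $p$ appears in $r+1$ draws. Summing over the values of a finitely valued variable $Y$, we get

$$1+H(Y)=\sum_{r\ge1}\frac{E\{\text{number of distinct values in }r+1\text{ draws of }Y\}}{r(r+1)}.$$

Subtract the case $Y=X$ from the case $Y=(T,X)$. $\square$

**Theorem 1 (Generalization)** *For independently sampled features with at most $s$ values each, any $k\ge2$ and any number of instances,*

$$E\Delta\le\sqrt{\frac{8ks\log k}{n}},\qquad\quad \Pr\{\Delta\ge\epsilon\}\le\exp\left(-\frac{n\epsilon^2}{(\log k)^2}+\frac{16ks}{\log k}\right)\quad\forall\epsilon>0.$$

**Proof:** Let $S=(i_0,i_1,\dots)$ be a sequence of independent uniform instances, independent of the observed features. Let $N_r^{t,S}(j)$ be the count of Lemma 1 for the pairs $(t_i,x_j[i])$ with $i=i_0,\dots,i_r$. We have $I(T;X_j)=H(T)-H(T\mid X_j)$, and $H(T)$ does not depend on $j$. So Lemma 1 gives, for every clustering $t$,

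$$I_{un}-I_{ob}=\sum_{r\ge1}\frac{E_S\operatorname{dev}(N_r^{t,S})}{r(r+1)},\qquad\text{and hence}\qquad\Delta\le\sum_{r\ge1}\frac{E_S\max_t|\operatorname{dev}(N_r^{t,S})|}{r(r+1)}.\tag{3}$$

Fix $S$ and $r$. The function $N_r^{t,S}$ takes values in $[0,\min(r,ks)]$, because the sample contains at most $\min(r+1,ks)$ distinct pairs and at least one feature value. It depends on $t$ only through the labels $t_{i_0},\dots,t_{i_r}$. Thus the maximum in (3) runs over at most $M=k^{r+1}$ functions, and $2M\le k^{r+2}$.

Take the expectation of (3) over the features. All terms are nonnegative, so it passes inside the sum and inside $E_S$, and (1) applies to each term:

$$E\Delta\le\sqrt{\frac{\log k}{2n}}\;\sum_{r\ge1}\frac{\min(r,ks)\sqrt{r+2}}{r(r+1)}\le\sqrt{\frac{\log k}{2n}}\int_0^\infty\frac{\min(u,ks)}{u^{3/2}}\,du=\sqrt{\frac{\log k}{2n}}\cdot4\sqrt{ks}.$$

The second inequality holds because $\sqrt{r+2}/(r+1)\le1/\sqrt r$ and the integrand is decreasing. This proves the first claim.

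Since $0\le I(T;X_j)\le\log k$, changing one observed feature changes $\Delta$ by at most $(\log k)/n$. Put $\mu=E\Delta$. For $\epsilon\ge\mu$, inequality (2) and $2(\epsilon-\mu)^2\ge\epsilon^2-2\mu^2$ give

$$\Pr\{\Delta\ge\epsilon\}\le\exp\left(-\frac{n(\epsilon^2-2\mu^2)}{(\log k)^2}\right).$$

For $\epsilon<\mu$ this holds trivially, as the right side exceeds 1. Substituting $2n\mu^2\le16ks\log k$ proves the second claim. $\square$

The main theorem of [1] follows, with the same constants.

**Corollary 1 (Krupka and Tishby [1, Theorem 1])** *Under the assumptions of Theorem 1, for every $\epsilon>0$,*

$$\Pr\{\Delta\ge\epsilon\}\le8(\log k)\exp\left(-\frac{n\epsilon^2}{8(\log k)^2}+\frac{4ks}{\epsilon}\log k-\log\epsilon\right).\tag{4}$$

**Proof:** As $\Delta\le\log k$, we may assume $\epsilon\le\log k$. A probability is at most its eighth root, so Theorem 1 gives

$$\Pr\{\Delta\ge\epsilon\}\le\exp\left(-\frac{n\epsilon^2}{8(\log k)^2}+\frac{2ks}{\log k}\right).$$

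Now use $2/\log k<4\le4(\log k)/\epsilon$ and $1\le8(\log k)/\epsilon$. $\square$

We turn to the choice of a clustering, taking $k$ to be the largest number of clusters allowed.

**Definition 1** *Let $t^*$ maximize $I_{un}$ over $\{1,\dots,k\}^m$, and let $\tilde t$ maximize $I_{ob}$ over the same set. The latter is the output of the IobMax algorithm of [1].*

**Theorem 2** *Under the assumptions of Theorem 1, for every $\epsilon>0$,*

$$\Pr\{I_{un}(\tilde t)\le I_{un}(t^*)-\epsilon\}\le\exp\left(-\frac{n\epsilon^2}{4(\log k)^2}+\frac{16ks}{\log k}\right).$$

*The same probability is also at most the right side of (4) with $\epsilon/2$ in place of $\epsilon$, which is the bound of [1, Theorem 2].*

**Proof:** As in [1], we have $I_{un}(\tilde t)\ge I_{ob}(\tilde t)-\Delta\ge I_{ob}(t^*)-\Delta\ge I_{un}(t^*)-2\Delta$. The event therefore forces $\Delta\ge\epsilon/2$. Apply Theorem 1 and Corollary 1. $\square$

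## 3 Numerical Evaluation

We evaluate the two bounds directly; no experiment is involved. For $\epsilon\le\log k$, the bound (4) guarantees $\Delta<\epsilon$ with probability at least $1-\delta$ when

$$n\ge\frac{32ks(\log k)^3}{\epsilon^3}+\frac{8(\log k)^2}{\epsilon^2}\log\frac{8\log k}{\epsilon\delta}.$$

Theorem 1 gives the same guarantee when

$$n\ge\frac{16ks\log k+(\log k)^2\log(1/\delta)}{\epsilon^2}.$$

For two clusters, binary features and $\delta=0.05$, the thresholds are approximately as follows.

| $\epsilon$ | Bound (4) | Theorem 1 |
|---|---|---|
| $0.1$ | $4.5\times10^4$ | $4.6\times10^3$ |
| $0.01$ | $4.3\times10^7$ | $4.6\times10^5$ |

When $m$ is small, the direct union bound over all $k^m$ clusterings [1, Lemma 1] can be better than either.

## 4 Discussion and Summary

The number of instances drops out because conditional entropy is an average of counts, each of which reads only finitely many cluster labels. A count that reads $r+1$ labels has weight about $r^{-2}$. For fixed $k$ and $s$, its uniform deviation is at most of order $\sqrt{r/n}$, and the products have a finite sum. The loss in the earlier rate came from using a single subsample size, which has to be large to reduce the bias and small to limit the number of labelings.

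The rate $n^{-1/2}$ cannot be improved in general. Take two instances in different clusters, and let half of the features separate them while the rest are constant. Then $nI_{ob}/\log2$ is binomial with parameters $n$ and $1/2$, so $E|I_{ob}-I_{un}|$ has order $n^{-1/2}$ for this one clustering. We do not claim that the dependence on $k$ and $s$ is optimal.

Finally, the proof never uses the uniformity of the feature distribution. It applies to independent draws from any distribution on the features, provided $I_{un}$ is the expectation under that distribution.
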